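\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ve}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\Proof}[1]{\medskip\noindent{\it Proof of #1: }}
\newcommand{\Prend}{\hspace*{\fill}$\Box$\medskip}

\title{A Short Proof of Iriyama's Theorem on the Merit of
Accessing Side Information During Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed-length coding of a general source, one code whose encoder sees the
side information can be compared with a family of $k_n+1$ codes whose encoders
do not, where the family fails only if all its members fail. Iriyama proved
that for $k_n=[n^s]$, $s>1$, the two reliability functions agree at every
positive rate at which the first is continuous. We give a short,
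self-contained proof based on one random binning estimate. It needs no
continuity, and it applies whenever $k_n\to\infty$ and $\log(k_n+1)=o(n)$. The
alphabets are arbitrary, provided that equality of source letters is a
measurable relation. At each positive rate, the two conditions on $k_n$ are
also necessary if the agreement is to hold for all sources. Separately, we
give a short proof of Iriyama's divergence bounds on the reliability function
of a subadditive coding system, under the original hypothesis that some
sequence of measures requires at least the given rate.
\end{abstract}

\begin{IEEEkeywords}
General source, random binning, reliability function, side information,
subadditivity.
\end{IEEEkeywords}

\section{Introduction}

The subject of this paper is fixed-length source coding in which the decoder
has side information. Following Iriyama \cite{Ir19}, we speak of an
$A_n$-code if the encoder also has the side information, and of a $B_n$-code
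if it does not. Iriyama proposed to measure the advantage of an $A_n$-code by
the number of $B_n$-codes needed to match it, a family of codes being
successful when at least one member decodes correctly. Let $\rho_A(R)$ be the
best error exponent of one $A_n$-code at rate $R$, and let $\rho_B(R;k_n)$ be
that of $k_n+1$ $B_n$-codes. The main theorem of that paper
\cite[Theorem 3]{Ir19} states that
\begin{equation}
\rho_A(R)=\rho_B(R;k_n)
\label{eq:main}
\end{equation}
if $k_n=[n^s]$ with $s>1$ and $R>0$ is a continuity point of $\rho_A$.

The proof in \cite{Ir19}, which is the only one we know of, compares both
sides of (\ref{eq:main}) with an infimum of divergences. It uses a variational
formula for exponents, a recursively defined sequence of conditional measures,
and an equality of minimum achievable rates in the style of Miyake and Kanaya
\cite{MK}. We compare the codes directly and need none of these. Given the
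side information, an $A_n$-code of size $M$ has at most $M$ possible outputs.
A random assignment of source letters to $2M$ bins separates the correct
output from the others with probability at least $1/2$. Hence $k_n+1$
independent assignments add at most $2^{-(k_n+1)}$ to the error probability,
and for $k_n=[n^s]$, $s>1$, this cannot affect the exponent.

The argument makes no use of continuity. With more bins it gives
(\ref{eq:main}) for every subexponential $k_n$ that tends to infinity, however
slowly (Theorem~\ref{th:main}). No other sequence works for all sources
(Theorem~\ref{th:sharp}). The same estimate yields the two companion theorems
of \cite{Ir19} (Theorem~\ref{th:low}). The divergence bounds for subadditive
systems \cite[Theorem 7]{Ir19} are no longer needed for (\ref{eq:main}), but
they are of independent interest, and we give them a short proof as well
(Theorem~\ref{th:C}).

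Our tools are classical. Random binning is Cover's method \cite{Co} for the
Slepian--Wolf theorem \cite{SW}. For a single $B_n$-code, our
Lemma~\ref{le:bin} is essentially the standard one-shot hashing bound
(cf.\ \cite{MK,RW}). The easy half of (\ref{eq:main}) is proved as in
\cite{Ir19}. The closest related problem is Slepian--Wolf coding with one
encoder and a list decoder, whose exponents were studied by Draper and
Martinian \cite{DM} and by Merhav \cite{Me}. The idea that long lists close
the gap between bounds on error exponents goes back to Elias \cite{El}. Our
contribution to (\ref{eq:main}) is the observation that independent
repetitions of binning, applied to the outputs of a given $A_n$-code, replace
the whole divergence argument.

Section~\ref{se:AB} states the results on $k_n$, and Section~\ref{se:C} states
the result on subadditive systems. Section~\ref{se:proof} contains the proofs,
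beginning with that of (\ref{eq:main}), and Section~\ref{se:con} has some
closing comments. The appendix treats uncountable source alphabets.

\section{Results for $A_n$-codes and $B_n$-codes}
\label{se:AB}

A general source with side information (cf.\ \cite{Han}) is a sequence of
pairs $(X_1^n,X_2^n)$ of random variables with values in
$\cX_1^n\times\cX_2^n$. The alphabets are measurable spaces that may depend on
$n$ in any way, and all encoders and decoders are measurable. So that a
decoding error is an event, we assume that the diagonal of
$\cX_1^n\times\cX_1^n$ is measurable. This holds for finite, countable and
standard Borel alphabets. Logarithms are natural, and $[\,\cdot\,]$ denotes
the integer part.

An $A_n$-code $c=(\varphi,\psi)$ of size $\|c\|=M$ consists of maps
\[
\varphi:\cX_1^n\times\cX_2^n\to\{1,\dots,M\},\qquad
\psi:\{1,\dots,M\}\times\cX_2^n\to\cX_1^n .
\]
It is a $B_n$-code if $\varphi(x,y)$ depends on $x$ only. The sets of these
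codes are $A_n$ and $B_n$. Put
\[
T_n(c)=\{(x,y):\ \psi(\varphi(x,y),y)=x\},
\]
and define the error probability of a family of codes by
\[
\Ve_n(c_0,\dots,c_k)
=P\bigl((X_1^n,X_2^n)\notin T_n(c_0)\cup\dots\cup T_n(c_k)\bigr).
\]
For $k=0$ this is the usual error probability of one code.

Let $\{k_n\}$ be a sequence of non-negative integers. We consider the rate
constraints
\begin{align}
\limsup_{n\to\infty}\frac1n\log\|c_n\|&\le R, && c_n\in A_n,
\label{eq:rateA}\\
\limsup_{n\to\infty}\frac1n\log\max_{0\le i\le k_n}\|c_{in}\|&\le R,
&& c_{in}\in B_n .
\label{eq:rateB}
\end{align}
The symbol $\Ve_n$ stands for $\Ve_n(c_n)$ under (\ref{eq:rateA}) and for
$\Ve_n(c_{0n},\dots,c_{k_nn})$ under (\ref{eq:rateB}). Two conditions on
$\{k_n\}$ will appear:
\begin{gather}
\lim_{n\to\infty}\frac1n\log(k_n+1)=0,
\label{eq:sub}\\
\lim_{n\to\infty}k_n=\infty .
\label{eq:inf}
\end{gather}

\subsection{High-rate case}

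\begin{define}
The error exponent of a sequence of codes, or of families, is
\[
\liminf_{n\to\infty}\frac1n\log\frac1{\Ve_n}\in[0,\infty].
\]
Its supremum under (\ref{eq:rateA}) is $\rho_A(R)$, and its supremum under
(\ref{eq:rateB}) is $\rho_B(R;k_n)$.
\end{define}

\medskip
Since $k_n=[n^s]$ satisfies (\ref{eq:sub}) and (\ref{eq:inf}) for every $s>0$,
the next theorem contains \cite[Theorem 3]{Ir19}.

\medskip
\begin{theorem}
\label{th:main}
If $\{k_n\}$ satisfies (\ref{eq:sub}) and (\ref{eq:inf}), then for every
source and every $R>0$,
\[
\rho_A(R)=\rho_B(R;k_n).
\]
\end{theorem}

Neither condition can be weakened.

\medskip
\begin{theorem}
\label{th:sharp}
Let $R>0$. If $\{k_n\}$ violates (\ref{eq:sub}) or (\ref{eq:inf}), then there
is a source, with finite alphabets for each $n$, for which
$\rho_A(R)\ne\rho_B(R;k_n)$.
\end{theorem}

\subsection{Low-rate case}

When the error probability does not tend to zero, \cite{Ir19} uses two other
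criteria.

\medskip
\begin{define}
The infima of $\limsup_{n}\Ve_n$ under (\ref{eq:rateA}) and (\ref{eq:rateB})
are $\Ve_A(R)$ and $\Ve_B(R;k_n)$, respectively. The corresponding infima of
$\limsup_{n}\frac1n\log\frac1{1-\Ve_n}$ are $\rho_A^*(R)$ and
$\rho_B^*(R;k_n)$.
\end{define}

\medskip
For $k_n\le n^s$, the following is \cite[Theorems 2 and 4]{Ir19}.

\medskip
\begin{theorem}
\label{th:low}
If $\{k_n\}$ satisfies (\ref{eq:sub}), then for every source and every $R>0$,
\[
\Ve_A(R)=\Ve_B(R;k_n),\qquad \rho_A^*(R)=\rho_B^*(R;k_n).
\]
\end{theorem}

\section{Results for a subadditive system $(C_n,\|\cdot\|,T_n)$}
\label{se:C}

This section concerns the abstract setting of \cite[Section III]{Ir19}. It is
not used in the proofs of Theorems~\ref{th:main}--\ref{th:low}.

For each $n$, let $(\Omega_n,\mathcal F_n)$ be a measurable space and let
$C_n$ be a non-empty set. Every $c\in C_n$ has a size $\|c\|\ge0$ and a set
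$T_n(c)\in\mathcal F_n$. We write $E_n(c)=\Omega_n\setminus T_n(c)$. The rate
of a sequence $\{c_n\}$, $c_n\in C_n$, is $\limsup_n\frac1n\log\|c_n\|$. The
letters $\mu=\{\mu_n\}$, $\nu=\{\nu_n\}$ and $u=\{u_n\}$ denote sequences of
probability measures on the spaces $\Omega_n$.

\medskip
\begin{define}[\cite{Ir19}]
The system is subadditive if, whenever $c,d\in C_n$, some $c'\in C_n$ has
$\|c'\|\le\|c\|+\|d\|$ and $T_n(c')=T_n(c)\cup T_n(d)$.
\end{define}

\medskip
\begin{define}[\cite{Ir19}]
The quantity $R_C^*(\nu)$ is the infimum of the rates of the sequences
$\{c_n\}$ for which $\nu_n(E_n(c_n))$ does not tend to $1$. The reliability
function $\rho_C(R|\mu)$ is the supremum of
\[
\liminf_{n\to\infty}\frac1n\log\frac1{\mu_n(E_n(c_n))}
\]
over the sequences of rate at most $R$. We take $\inf\emptyset=\infty$ and
$\sup\emptyset=0$.
\end{define}

\medskip
With $D$ the Kullback--Leibler divergence, put
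$D_l(\nu\|\mu)=\liminf_n\frac1nD(\nu_n\|\mu_n)$ and
\[
\rho_C^-(R|\mu)=\inf_{\nu:\,R_C^*(\nu)\ge R}D_l(\nu\|\mu),\qquad
\rho_C^+(R|\mu)=\inf_{\nu:\,R_C^*(\nu)>R}D_l(\nu\|\mu).
\]
Condition (3.46) of \cite{Ir19} at the rate $R$ is
\begin{equation}
R_C^*(u)\ge R\quad\mbox{for some }u .
\label{eq:u}
\end{equation}
It holds at every rate if each $\Omega_n$ has a point outside all the sets
$T_n(c)$, since $u_n$ can be the unit mass at that point.

\medskip
\begin{theorem}[cf.\ {\cite[Theorem 7]{Ir19}}]
\label{th:C}
Let the system be subadditive, and let (\ref{eq:u}) hold at the real number
$R$. Then for every $\mu$,
\begin{equation}
\rho_C^-(R|\mu)\le\rho_C(R|\mu)\le\rho_C^+(R|\mu).
\label{eq:C}
\end{equation}
Suppose moreover that $\rho_C(\cdot|\mu)$ is continuous at $R$. Then the first
inequality is an equality, and so is the second if (\ref{eq:u}) also holds at
some rate larger than $R$.
\end{theorem}

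\medskip
\begin{remark}
If (\ref{eq:u}) is read in \cite[Theorem 7]{Ir19} as an assumption at all
rates, then the last proviso is automatic. If it is assumed only at $R$, the
proviso has to be added, as the following example shows. Let $\Omega_n$ have
$2^n$ points for odd $n$ and $4^n$ points for even $n$. Let $C_n$ consist of
the subsets of $\Omega_n$, with $\|c\|=|c|$ and $T_n(c)=c$, and let $\mu_n$ be
uniform. Then $R_C^*(\nu)\le\log2=R_C^*(\mu)$ for all $\nu$. Thus
(\ref{eq:u}) holds at $R=\log 2$ and $\rho_C^+(\log2|\mu)=\infty$, whereas
$\rho_C(\cdot|\mu)$ vanishes near $\log2$.
\end{remark}

\section{Proofs}
\label{se:proof}

\subsection{Proofs for $A_n$-codes and $B_n$-codes}

We convert codes in each direction. The first lemma is the construction of
\cite[Proposition 1]{Ir19}.

\medskip
\begin{lemma}
\label{le:merge}
For any $c_0,\dots,c_k\in B_n$ there is $c\in A_n$ with
$\|c\|=\sum_i\|c_i\|$ and $\Ve_n(c)=\Ve_n(c_0,\dots,c_k)$.
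\end{lemma}

\Proof{Lemma~\ref{le:merge}}
Knowing $(x,y)$, the encoder finds the least $i$ with $(x,y)\in T_n(c_i)$,
taking $i=0$ if there is none. It sends $i$ together with the codeword of $x$
under $c_i$, and the decoder applies the decoder of $c_i$. There are
$\sum_i\|c_i\|$ messages, and $T_n(c)=\bigcup_iT_n(c_i)$.
\Prend

\begin{lemma}
\label{le:bin}
For any $c\in A_n$ and any integers $k\ge0$ and $L\ge1$, there are
$c_0,\dots,c_k\in B_n$, each of size $L\|c\|$, with
\begin{equation}
\Ve_n(c_0,\dots,c_k)\le\Ve_n(c)+L^{-(k+1)}\bigl(1-\Ve_n(c)\bigr).
\label{eq:bin}
\end{equation}
\end{lemma}

\Proof{Lemma~\ref{le:bin}}
Let $\cX_1^n$ be finite or countable. (Otherwise one quantizes it first, as
shown in the appendix.) Write $c=(\varphi,\psi)$ and $M=\|c\|$, and let $S(y)$
be the list $\psi(1,y),\dots,\psi(M,y)$.

Choose the values $f_i(x)$, for $0\le i\le k$ and $x\in\cX_1^n$, independently
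and uniformly from $\{1,\dots,LM\}$. The encoder of $c_i$ is $f_i$. Given a
message and $y$, the decoder of $c_i$ outputs the first entry of $S(y)$ that
$f_i$ maps to this message, or $\psi(1,y)$ if there is none.

Fix $(x,y)\in T_n(c)$. Then $x$ occurs in $S(y)$, so $c_i$ can fail at $(x,y)$
only if $f_i(x')=f_i(x)$ for some entry $x'\ne x$ of $S(y)$. This has
probability at most $(M-1)/(LM)<1/L$. By independence, all $k+1$ codes fail at
$(x,y)$ with probability at most $L^{-(k+1)}$. The pairs outside $T_n(c)$ have
total probability $\Ve_n(c)$. Hence the mean of $\Ve_n(c_0,\dots,c_k)$ is at
most the right-hand side of (\ref{eq:bin}), and some choice of
$f_0,\dots,f_k$ satisfies (\ref{eq:bin}).
\Prend

\Proof{Theorem~\ref{th:main}}
Given families satisfying (\ref{eq:rateB}), Lemma~\ref{le:merge} gives
$A_n$-codes with the same error probabilities. By (\ref{eq:sub}) they satisfy
(\ref{eq:rateA}). Hence $\rho_A(R)\ge\rho_B(R;k_n)$.

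Conversely, given $\{c_n\}$ satisfying (\ref{eq:rateA}), apply
Lemma~\ref{le:bin} with $k=k_n$ and
\[
L=L_n=\bigl\lceil e^{\,n/\sqrt{k_n+1}}\,\bigr\rceil .
\]
By (\ref{eq:inf}) we have $\frac1n\log L_n\to0$, so the resulting families
satisfy (\ref{eq:rateB}). Moreover,
\[
\Ve_n(c_{0n},\dots,c_{k_nn})\le\Ve_n(c_n)+e^{-n\sqrt{k_n+1}} .
\]
By (\ref{eq:inf}) again, the last term decays faster than any exponential. So
the error exponent of the families is at least that of $\{c_n\}$, whether this
is finite or infinite. Hence $\rho_B(R;k_n)\ge\rho_A(R)$.
\Prend

\Proof{Theorem~\ref{th:sharp}}
Suppose that (\ref{eq:sub}) fails. Let $X_2^n$ be constant and let $X_1^n$ be
uniform on $(k_n+1)\lceil e^{nR}\rceil$ points. Split these points into
$k_n+1$ equal parts and use one $B_n$-code for each part. This family never
fails, so $\rho_B(R;k_n)=\infty$. An $A_n$-code $c_n$ decodes at most
$\|c_n\|$ points correctly, so (\ref{eq:rateA}) forces $\Ve_n(c_n)\to1$ along
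a subsequence. Thus $\rho_A(R)=0$.

Suppose that (\ref{eq:inf}) fails, so that $k_n=k$ for some $k$ and infinitely
many $n$. We use a variant of the league example in \cite{Or}. Put $t=k+2$ and
$N_n=t\lceil e^{ntR}\rceil$. Let $X_2^n$ be a uniformly chosen $t$-element
subset of $\{1,\dots,N_n\}$, and let $X_1^n$ be a uniformly chosen element of
$X_2^n$. Each pair $(x,y)$ with $x\in y$ has probability at least $N_n^{-t}$.
Sending the rank of $x$ in $y$ is an error-free $A_n$-code of size $t$, so
$\rho_A(R)=\infty$.

Now take families satisfying (\ref{eq:rateB}) and a large $n$ with $k_n=k$.
Each of the $t-1$ encoders takes at most $e^{ntR/(t-1)}$ values, so jointly
they take at most $e^{ntR}$ values. Hence all of them are constant on some
$t$-element set $y$. With side information $y$, the $t-1$ decoder outputs are
the same for every $x\in y$, so some $x\in y$ is missed by all decoders. Thus
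$\Ve_n\ge N_n^{-t}$ for infinitely many $n$, and
$\rho_B(R;k_n)\le t^2R<\infty$.
\Prend

\Proof{Theorem~\ref{th:low}}
Lemma~\ref{le:merge} and (\ref{eq:sub}) give $\Ve_A(R)\le\Ve_B(R;k_n)$ and
$\rho_A^*(R)\le\rho_B^*(R;k_n)$. Given $\{c_n\}$ satisfying (\ref{eq:rateA}),
Lemma~\ref{le:bin} with $k=k_n$ and $L=n+1$ gives families satisfying
(\ref{eq:rateB}) and
\[
1-\Ve_n(c_{0n},\dots,c_{k_nn})\ge\frac n{n+1}\bigl(1-\Ve_n(c_n)\bigr).
\]
Both reverse inequalities follow.
\Prend

\subsection{Proof for $(C_n,\|\cdot\|,T_n)$}

The upper bound in (\ref{eq:C}) is the usual change of measure argument. For
the lower bound we condition $\mu_n$ on an error set, as in \cite{Ir19}, but
we find this set by one application of the pigeonhole principle instead of a
recursion.

\Proof{Theorem~\ref{th:C}}
We omit $\mu$ from the notation for $\rho_C$ and $\rho_C^\pm$.

{\it Upper bound.}
Let $R_C^*(\nu)>R$, let $\{c_n\}$ have rate at most $R$, and put
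$E_n=E_n(c_n)$. Then $\nu_n(E_n)\to1$. The log-sum inequality for the
partition of $\Omega_n$ into $E_n$ and its complement gives
\[
D(\nu_n\|\mu_n)\ge\nu_n(E_n)\log\frac1{\mu_n(E_n)}-\log2 .
\]
Dividing by $n$ and taking lower limits, we get $\rho_C(R)\le\rho_C^+(R)$.
This step is valid at every rate.

{\it Lower bound.}
We may assume that $\rho_C(R)<\infty$. We may also assume that
$R_C^*(\mu)<R$, since otherwise $\nu=\mu$ shows that $\rho_C^-(R)=0$. Then for
all large $n$ some element of $C_n$ has size at most $e^{nR}$. For these $n$
and $j=1,2,\dots$, put
\[
p_n(j)=\inf\{\mu_n(E_n(c)):\ c\in C_n,\ \|c\|\le je^{nR}\}\in[0,1].
\]
This is non-increasing in $j$. Fix a real $r>\rho_C(R)$, and let $I$ be the
set of those $n$ for which $p_n(n^2+1)\ge e^{-nr}$. The set $I$ is infinite,
since otherwise some sequence of rate at most $R$ would have exponent at
least $r$.

Let $n\in I$. The product of the ratios $p_n(j+1)/p_n(j)$, $1\le j\le n^2$, is
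at least $e^{-nr}$. Hence one such $j$ satisfies
\[
p_n(j+1)\ge e^{-r/n}p_n(j)>0 .
\]
Choose $c_n$ with $\|c_n\|\le je^{nR}$ and
$\mu_n(E_n(c_n))\le e^{1/n}p_n(j)$, and let $\nu_n$ be $\mu_n$ conditioned on
$E_n(c_n)$. Since $\mu_n(E_n(c_n))\ge p_n(j)\ge e^{-nr}$,
\begin{equation}
D(\nu_n\|\mu_n)=\log\frac1{\mu_n(E_n(c_n))}\le nr .
\label{eq:div}
\end{equation}
By subadditivity, every $d\in C_n$ with $\|d\|\le e^{nR}$ satisfies
\begin{equation}
\nu_n(E_n(d))=\frac{\mu_n(E_n(c_n)\cap E_n(d))}{\mu_n(E_n(c_n))}
\ge\frac{p_n(j+1)}{e^{1/n}p_n(j)}\ge e^{-(r+1)/n}.
\label{eq:hard}
\end{equation}

For $n\notin I$ put $\nu_n=u_n$, with $u$ from (\ref{eq:u}). If $\{d_n\}$ has
rate less than $R$, then $\nu_n(E_n(d_n))\to1$, by (\ref{eq:hard}) on $I$ and
by (\ref{eq:u}) off $I$. Hence $R_C^*(\nu)\ge R$. As $I$ is infinite,
(\ref{eq:div}) gives $D_l(\nu\|\mu)\le r$. Letting $r$ decrease to
$\rho_C(R)$, we obtain $\rho_C^-(R)\le\rho_C(R)$.

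{\it Equalities.}
For $\delta>0$, the two bounds and the definitions of $\rho_C^\pm$ give
\[
\rho_C(R-\delta)\le\rho_C^+(R-\delta)\le\rho_C^-(R),\qquad
\rho_C^+(R)\le\rho_C^-(R+\delta)\le\rho_C(R+\delta),
\]
where only the last inequality requires (\ref{eq:u}) at $R+\delta$. Now let
$\delta\to0$.
\Prend

\section{Concluding remarks}
\label{se:con}

Iriyama's equality (\ref{eq:main}) follows from two conversions at a fixed
block length: a family of $B_n$-codes can be merged into one $A_n$-code, and
the outputs of an $A_n$-code can be binned. Theorems~\ref{th:main} and
\ref{th:sharp} show that the growth rate $n^s$ has no special role. At any
$R>0$, the equality holds for all sources exactly when $k_n$ tends to infinity
subexponentially.

For slowly growing $k_n$, our proof relies on the fact that a rate constraint
ignores subexponential factors in the size of a code. It therefore does not
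determine the non-asymptotic number $K_n(c)$ of \cite{Ir19}, which compares
codes of exactly equal size.

\appendix[Proof of Lemma~\ref{le:bin} for an uncountable source alphabet]

Independent choices of uncountably many values $f_i(x)$ need not define a
measurable encoder, so we bin the cells of a finite partition instead.

The diagonal of $\cX_1^n\times\cX_1^n$ is measurable. Hence it belongs to the
$\sigma$-field generated by the rectangles $F_a\times F_b$ formed from some
sequence $F_1,F_2,\dots$ of measurable sets. These sets separate any two
points $x\ne x'$, since otherwise no set of that $\sigma$-field would separate
$(x,x)$ from $(x,x')$. Put $q_m(x)=(1_{F_1}(x),\dots,1_{F_m}(x))$ and
\[
G_m=\{(x,y)\in T_n(c):\ q_m(x')\ne q_m(x)
\mbox{ for every entry $x'\ne x$ of }S(y)\}.
\]
The sets $G_m$ are measurable, and they increase to $T_n(c)$ because each list
$S(y)$ is finite.

Use the encoders $f_i=h_i\circ q_m$, where
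$h_0,\dots,h_k:\{0,1\}^m\to\{1,\dots,LM\}$ are independent uniformly random
maps, and define the decoders as before. All these codes are measurable. At a
point of $G_m$, the codes fail independently, each with probability at most
$p=(M-1)/(LM)$. Hence some choice of $h_0,\dots,h_k$ gives
\[
1-\Ve_n(c_0,\dots,c_k)\ge(1-p^{k+1})\,P\bigl((X_1^n,X_2^n)\in G_m\bigr).
\]
Since $p<1/L$ and $G_m$ increases to $T_n(c)$, the right-hand side is at least
$(1-L^{-(k+1)})(1-\Ve_n(c))$ for large $m$. This is (\ref{eq:bin}).
\Prend

\end{document}
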